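\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\nm}{n_{\min}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Nonconvex Rectangular Matrix Completion via Gradient Descent\\ without Polynomial Dependence on the Condition Number}
\author{Claude}
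\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a low-rank factorization is one of the simplest methods for matrix completion, but its known guarantees deteriorate polynomially with the condition number $\kappa$. Chen, Liu and Li \cite{CLL} proved that, after spectral initialization, it recovers a $\mu$-incoherent rectangular matrix of rank $r$ at the sampling rate $O(\mu^2r^2\kappa^{14}\log n/n)$. We show that the same iteration, started from a small Gaussian point, converges linearly to the exact matrix at the sampling rate $O(\mu r\log^{11}(n\kappa)/n)$ when $\mu r^4\le n$. This is optimal up to logarithms. Larger ranks cost a further factor $\sqrt{\mu r^4/n}$. No projection, resampling or over-parameterization is used. The proof expands the trajectory in powers of the sampling mask, and decouples the initialization from the mask by an exact change of variables.
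\end{abstract}

\section{Introduction}

Many data matrices, such as tables of ratings or of pairwise similarities, have low rank and are mostly unobserved. Matrix completion is the task of recovering a matrix $M\in\R^{n_1\times n_2}$ of rank $r$ from its entries on a set $\Omega$. In the standard model each entry belongs to $\Omega$ independently with probability $p$. One asks how small $p$ can be in terms of the rank, the incoherence $\mu$ and the condition number $\kappa$. For this overview, let both dimensions be of order $n$.

For convex methods the answer is known. Nuclear norm minimization succeeds at $p\asymp\mu r\log n/n$, and no method succeeds at a smaller order \cite{CR,CT,DC,HarA,Yan}. The condition number plays no role.

On large problems it is cheaper to optimize over two thin factors. A standard objective \cite{ZL} is
\begin{equation}\label{eq:f}
f(X,Y)=\frac1{2p}\|\cP_\Omega(XY^\top-M)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2,
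\qquad X\in\R^{n_1\times r},\ Y\in\R^{n_2\times r},
\end{equation}
where $\cP_\Omega$ sets the entries outside $\Omega$ to zero. Early analyses kept the rows of the factors short by a penalty or a projection \cite{SL,ZL}. Ma, Wang, Chi and Chen \cite{MWCC} removed this device for positive semidefinite matrices. Chen, Liu and Li \cite{CLL} then treated \eqref{eq:f} itself. They proved that vanilla gradient descent from the spectral initialization converges linearly for $(n_1+n_2)^3$ steps, provided that $n_1\asymp n_2$ and
\begin{equation}\label{eq:old}
p\gtrsim\mu^2r^2\kappa^{14}\log n/n .
\end{equation}

A power of $\kappa$ is hard to avoid along this route. Below $p\asymp\kappa^2\mu r/n$, the spectral estimate can already be too inaccurate to start a local analysis \cite[Theorem 3.4]{CLY}. The nonconvex algorithms known to avoid such a power are built for the purpose, and recover the singular values in stages through repeated spectral computations \cite{HW,JN,CLY,HarB}. Is such a design necessary? Or can plain gradient descent complete an ill-conditioned matrix from nearly the minimal number of entries?

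\subsection{Our contributions}

We show that it can. Theorem \ref{thm:main} states that gradient descent on \eqref{eq:f}, with a constant step size and a small Gaussian initialization, recovers $M$ exactly once
\begin{equation}\label{eq:new}
p\gtrsim\frac{\mu r}{n}\Big(1+\sqrt{\frac{\mu r^4}{n}}\Big)\log^{11}(n\kappa).
\end{equation}
This compares with the main theorem of \cite{CLL} as follows.
\begin{itemize}
\item The factor $\kappa^{14}$ becomes a power of $\log\kappa$. Condition \eqref{eq:old} cannot hold once $\kappa\ge n^{1/14}$, whereas \eqref{eq:new} has the same order for $\kappa=1$ and $\kappa=n^{100}$. To our knowledge, all earlier guarantees for exact completion of general rank by vanilla gradient descent either assume that $\kappa$ is bounded or pay a power of it.
\item The factor $\mu^2r^2$ becomes the optimal $\mu r$ when $\mu r^4\le n$. It becomes at most $\mu r+\sqrt\mu\,r^2$ in the whole range $\mu^2r^2\le n$ where \eqref{eq:old} can hold.
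\item The initialization does not use the observed entries, the aspect ratio is arbitrary, and convergence holds for all time. Up to logarithms, the number of iterations falls from $\kappa^2$ to $\kappa$.
\end{itemize}
The price is a higher power of the logarithm, so \eqref{eq:old} remains the smaller rate when $\mu$, $r$ and $\kappa$ are all bounded.

The proof uses no leave-one-out sequences. Its two main ideas are these.
\begin{itemize}
\item The overlap of a random start with the signal space is a square Gaussian matrix. It is ill-conditioned, and sampling errors can change its small singular values by large factors. We therefore label trajectories by an \emph{effective overlap}, which absorbs the effect of all later sampling errors. When the effective overlap is fixed, the trajectory has a power series in the mask whose radius of convergence depends only logarithmically on $\kappa$.
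\item The effective overlap depends on $\Omega$. A change of variables expresses its conditional density as the reciprocal of a determinant. We show that the logarithm of this determinant varies little with $\Omega$. Estimates for a fixed overlap then transfer to the actual one.
\end{itemize}

\subsection{Other related work}

The best sampling rates for nonconvex completion belong to other algorithms. Cai, Lu and You \cite{CLY} obtain $O(\mu r\log n\log(n\kappa)/n)$ for Riemannian gradient descent after a multiscale initialization. Hariri \cite{HarB} attains the optimal $O(\mu r\log n/n)$ by a spectral continuation method. For $\mu r^4\le n$, our theorem brings the unmodified factorized iteration within logarithmic factors of these rates.

For that iteration, small initialization was analyzed by Kim and Chung \cite{KC} for symmetric matrices of rank one. Ma and Fattahi \cite{MF} treat positive semidefinite matrices at the rate $\kappa^6\mu^4r^9\log^8n/n$, under an alignment condition on the start. The balancing term in \eqref{eq:f} is removed in \cite{Zhang,CX}. For small initialization in matrix sensing and factorization see \cite{SS,SSX,JCD}, and for linear dependence on the rank in sensing see \cite{SZ}.

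Several of our tools have earlier sources. Moment bounds for powers of the sampling operator go back to Cand\`es and Tao \cite{CT}. Hariri \cite{HarB} controls his algorithm through a finite expansion in nested masks, and Lemma \ref{lem:words}(a) below is an estimate of the same kind. Our proof of it writes a graph sum as a product of operators, in the manner of Mingo and Speicher \cite{MS}. Formula \eqref{eq:W} is a discrete form of the closed-form solution of the factorization flow; see, e.g., \cite{YD}. Lemma \ref{lem:factor} adapts Levinson's method of asymptotic integration \cite{Lev} and uses the dyadic decomposition of the triangular projection \cite{KP}. The change of variables is of Kac--Rice type \cite{AW}, and rests on the familiar fact that a causal recursion has unit Jacobian.

\subsection{Notations}

From now on $n=n_1+n_2$ and $\nm=\min(n_1,n_2)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\circ$ for the entrywise product, and $\mathsf O(r)$ for the orthogonal group. For invertible $A$ we set $\sgn(A)=A(A^\top A)^{-1/2}$. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. The symbol $\poly$ stands for a quantity bounded by $(n\kappa)^a$ with an absolute exponent $a$.

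\section{Algorithm and Main Results}

Let $M=\widetilde U\Sigma\widetilde V^\top$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $\kappa=\sigma_1/\sigma_r$. The incoherence $\mu\ge1$ is the least number such that the rows of $\widetilde U$ and $\widetilde V$ have squared norms at most $\mu r/n_1$ and $\mu r/n_2$, respectively. Put
\[
Z=\begin{bmatrix}X\\Y\end{bmatrix},\qquad
Z_\star=\begin{bmatrix}\widetilde U\\ \widetilde V\end{bmatrix}\Sigma^{1/2},\qquad
\dist(Z,Z_\star)=\min_{R\in\mathsf O(r)}\|ZR-Z_\star\|_F .
\]

\subsection{Gradient descent and random initialization}

Let $G\in\R^{n\times r}$ have independent standard Gaussian entries, independent of $\Omega$. The algorithm is
\begin{equation}\label{eq:gd}
Z^0=\alpha\sqrt{\sigma_1}\,G,\qquad Z^{t+1}=Z^t-\eta\nabla f(Z^t),
\end{equation}
where
\begin{align*}
\nabla_Xf&=p^{-1}\cP_\Omega(XY^\top-M)Y+\tfrac12X(X^\top X-Y^\top Y),\\
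\nabla_Yf&=p^{-1}\cP_\Omega(XY^\top-M)^\top X+\tfrac12Y(Y^\top Y-X^\top X).
\end{align*}
Only the starting point differs from \cite{CLL}.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_S,c_\eta>0$ with the following property. Let $0<\alpha\le(n\kappa)^{-C_0}$ and $L=4\log(1/\alpha)$. Let each entry be observed independently with probability $p\le1$, and suppose that
\begin{equation}\label{eq:hyp}
p\ge C_S\frac{\mu r}{\nm}\Big(L+\sqrt{\frac{\mu r^4}{\nm}}\Big)L^{10},
\qquad \frac1{n\kappa}\le\eta\sigma_1\le\frac{c_\eta}{L^5}.
\end{equation}
Put $T=\lceil 2L\log(n\kappa)/(\eta\sigma_r)\rceil$. With probability at least $1-n^{-3}$, the iterates \eqref{eq:gd} satisfy
\begin{align}
\|X^t(Y^t)^\top-M\|&\lesssim\frac{\sigma_1e^{-\eta\sigma_rt/L}}{1+\eta\sigma_1t/L}&&\text{for }0\le t\le T,\label{eq:main1}\\
\dist(Z^t,Z_\star)&\le(1-\eta\sigma_r/2)^{t-T}\sqrt{\sigma_r}&&\text{for all }t\ge T.\label{eq:main2}
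\end{align}
\end{theorem}

Taking $\alpha=(n\kappa)^{-C}$ for a fixed $C\ge C_0$ gives \eqref{eq:new}. The scale of $Z^0$ can thus be chosen from estimates of $\kappa$ and $\sigma_1$ that are off by polynomial factors. With the largest allowed step size, relative accuracy $\delta$ is reached in $O(\kappa L^7+\kappa L^5\log(1/\delta))$ iterations.

\section{The Reduced Sequences and the Roadmap of Proof}

The proof has three parts. We show that gradient descent contracts in a very small neighborhood of $Z_\star$. We analyze a reduced sequence in which the effective overlap is fixed. Finally, we pass from the reduced sequence to \eqref{eq:gd}.

By rescaling we assume $\sigma_1=1$. Set
\begin{gather*}
\nu=\sqrt{\mu r/\nm},\qquad \gamma=1+r^{3/2}\nu,\qquad K=\lceil C_1(\gamma+L)\rceil,\qquad \varepsilon=32\sqrt{K\nu^2/p},\\
\theta=c_1L^{-5},\qquad \lambda_t=\frac{e^{-\eta\sigma_rt/L}}{1+\eta t/L}.
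\end{gather*}
We first fix $c_1$ small and $C_0,C_1$ large. We then choose $c_\eta$ and $C_S$ so that, by \eqref{eq:hyp}, $\varepsilon+\eta$ is as small a multiple of $\theta$ as needed.

Since $p\le1$, the hypotheses force $n$ to be large, $2r<n$, and $L,K,1/p,1/\theta\le n$. They also give $T\le(n\kappa)^4$ and $1/\lambda_T\le\poly$. No exponent hidden in $\poly$ will depend on $C_0$. We may therefore assume $\alpha^{1/6}\poly\le1/2$ at each of the finitely many places where $\poly$ occurs.

\subsection{Reduced sequences}

Define
\[
Q=\frac1{\sqrt2}\begin{bmatrix}\widetilde U\\\widetilde V\end{bmatrix},\quad
Q_-=\frac1{\sqrt2}\begin{bmatrix}\widetilde U\\-\widetilde V\end{bmatrix},\quad
M_+=Q\Sigma Q^\top,\quad M_-=Q_-\Sigma Q_-^\top,\quad P_\perp=I-QQ^\top .
\]
The matrix $\bar Q=[Q,Q_-]$ has orthonormal columns, and its rows $q_i$ have norm at most $\nu$. Let $\Xi$ be the symmetric $n\times n$ matrix with zero diagonal blocks and $\Xi_{i,n_1+j}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$. Then $Z_\star Z_\star^\top=2M_+$, and the gradient can be written as
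\begin{equation}\label{eq:grad}
\nabla f(Z)=\big(M_-+\tfrac12\Delta+\Xi\circ\Delta\big)Z,\qquad \Delta=ZZ^\top-2M_+ .
\end{equation}
The upper right block of $\Delta$ is $XY^\top-M$.

We regard the sampling and discretization errors as an input to a solvable recursion. Put
\[
F=(I+2\eta M_+)^{1/2},\qquad J=I-\eta M_-,\qquad D=(I+2\eta\Sigma)^{1/2}.
\]
For a sequence $N=(N_0,\dots,N_{T-1})$ of $n\times n$ matrices, let $\Phi_0=I$ and $\Phi_{t+1}=(JF+\eta N_t)\Phi_t$. Define
\begin{equation}\label{eq:W}
W_t(N,Z)=\Phi_tZ\Big(I+\eta\sum_{s<t}Z^\top\Phi_s^\top\Phi_sZ\Big)^{-1}Z^\top\Phi_t^\top .
\end{equation}
Then $W_0=ZZ^\top$, and the push-through identity gives
\begin{equation}\label{eq:ric}
W_{t+1}=(JF+\eta N_t)\,W_t(I+\eta W_t)^{-1}(JF+\eta N_t)^\top .
\end{equation}
For $W\succeq0$ and $\Delta=W-2M_+$, let
\[
\cN(W)=\eta^{-1}\Big[\big(J-\tfrac\eta2\Delta-\eta\,\Xi\circ\Delta\big)(I+\eta W)^{1/2}-JF\Big].
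\]
By \eqref{eq:grad}, \eqref{eq:ric} and induction,
\begin{equation}\label{eq:equiv}
N_t=\cN(W_t(N,Z^0))\text{ for all }t<T\quad\Longrightarrow\quad Z^t(Z^t)^\top=W_t(N,Z^0)\text{ for all }t\le T.
\end{equation}
We measure inputs in the norm $\|N\|_*=\max_t\|N_t\|/(\theta\lambda_t)$.

We need some terminology for power series in $N$.
\begin{itemize}
\item A \emph{core} is a deterministic matrix $\bar Q\Lambda\bar Q^\top$ with $\|\Lambda\|\le1$.
\item A \emph{monomial} is a product, possibly empty, of cores and variables $N_s,N_s^\top$. It is \emph{thin} if it contains a core. An occurrence of a variable is \emph{enclosed} if there is a core somewhere on each side of it.
\item A \emph{series} is a countable linear combination of monomials. Its \emph{weight} for given radii $(\rho_s)$ is obtained by replacing coefficients by their absolute values, cores by $1$, and $N_s,N_s^\top$ by $\rho_s$. We write $\cO(w)$ for a series of weight $\lesssim w$.
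\item The \emph{standard radii} are $\rho_s=\theta\lambda_s$. The \emph{$s$-raised radii} are the same, except that the single radius $\rho_s$ is $\theta L^2/\eta$.
\end{itemize}
Matrices with $r$ rows or columns are identified with $n\times n$ matrices through multiplication by $Q$ or $Q^\top$. Weights are subadditive and submultiplicative. A deterministic matrix of the form $aI+\bar Q\Lambda\bar Q^\top$ has weight at most three times its norm. On the complex domain $\{\|N_s\|\le\rho_s\text{ for all }s\}$ a series is bounded by its weight, and it is holomorphic in the interior.

\begin{lemma}\label{lem:factor}
There are series $B_t=J^t+\cO(\theta L^3)$, $V_t=Q+\cO(\theta L^4)$ and $E=Q+\cO(\theta L^4)$, with $V_t(0)=E(0)=Q$, such that for $\|N\|_*\le1$ and $t\le T$,
\begin{equation}\label{eq:factor}
E^\top E=I,\qquad \Phi_tV_0=V_tD^t,\qquad \Phi_t=V_tD^tE^\top+B_tP_\perp .
\end{equation}
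The weight bounds hold for the standard radii and for all raised radii. In $V_t$, every occurrence of a variable with index $s\ge t$ is enclosed.
\end{lemma}

The proof is in Appendix \ref{app:factor}. By \eqref{eq:factor}, the growing part of $\Phi_tG$ depends on $G$ only through $E(N)^\top G$. This matrix is the effective overlap.

Call $A\in\R^{r\times r}$ \emph{admissible} if its singular values lie in $[n^{-6},n]$. The \emph{reduced sequence} with overlap $A$, and the input that it generates, are
\[
W_t^\circ(N,A)=W_t\big(N,\alpha V_0(N)A\big),\qquad \cF_t(N,A)=\cN\big(W_t^\circ(N,A)\big).
\]
Unlike $W_t(N,Z)$, the matrix $W_t^\circ(N,A)$ also depends on the future inputs $N_s$, $s\ge t$.

\subsection{Local properties of the Hessian}

The following standard consequence of the Hessian bounds at $Z_\star$ is proved in Appendix \ref{app:local}.

\begin{lemma}\label{lem:local}
There is an absolute constant $c>0$ such that, with probability at least $1-n^{-4}$, every $Z$ with $\dist(Z,Z_\star)\le cp\sigma_r$ satisfies
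\[
\dist(Z-\eta\nabla f(Z),Z_\star)\le(1-\eta\sigma_r/2)\dist(Z,Z_\star).
\]
\end{lemma}

\subsection{Analysis for the reduced sequences}

The first lemma is deterministic. It shows that the reduced sequence approaches $2M_+$ for every small input.

\begin{lemma}\label{lem:reduced}
Let $A$ be admissible and $t\le T$. On $\|N\|_*\le1$, the matrix $W_t^\circ(N,A)-2M_+$ is the sum of a series of thin monomials. Its weight is $\lesssim\lambda_t$ for the standard radii and for the $s$-raised radii with any $s\ge t$. Every occurrence of a variable with index $s\ge t$ is enclosed.
\end{lemma}

We next solve $N=\cF(N,A)$ approximately. It will be useful to switch the inputs on one after another. For $u\in[0,T]$, let $\zeta_u$ be the operator that multiplies the $t$-th component of a sequence by $\min\{1,(u-t)_+\}$. Thus $\zeta_0=0$ and $\zeta_T=I$. A prime denotes the derivative in $N$.

\begin{lemma}\label{lem:good}
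There are a function $y=y(u,A,\Omega)$ with $y(0,A,\Omega)=0$ and a deterministic function $\bar h(u,A)$, both continuous in $(u,A)$, with the following property. For each admissible $A$, with probability at least $1-e^{-K}$ we have, for all $u\in[0,T]$,
\begin{gather}
\|y\|_*\le\tfrac18,\qquad \|y-\zeta_u\cF(y,A)\|_*\le\alpha,\qquad \big\|(I-\zeta_u\cF'(y,A))^{-1}\big\|\le\poly,\label{eq:good1}\\
\Big|\log\big|\det(I-\zeta_u\cF'(y,A))\big|+\bar h(u,A)\Big|\lesssim\gamma .\label{eq:good2}
\end{gather}
The implied constant does not depend on $C_1$.
\end{lemma}

When \eqref{eq:good1} and \eqref{eq:good2} hold for all $u$, we say that $\Omega$ is \emph{good for $A$}. The two lemmas are proved in Appendices \ref{app:reduced} and \ref{app:good}.

\subsection{Analysis of the random initialization}

Lemma \ref{lem:good} cannot be applied directly to the effective overlap of \eqref{eq:gd}, because that overlap depends on $\Omega$. Section \ref{sec:transfer} removes this obstacle and proves the following.

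\begin{lemma}\label{lem:transfer}
With probability at least $1-n^{-4}$, we have $\|Z^t(Z^t)^\top-2M_+\|\lesssim\lambda_t$ for all $t\le T$.
\end{lemma}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the events of Lemmas \ref{lem:local} and \ref{lem:transfer}. Taking the upper right block in Lemma \ref{lem:transfer} gives \eqref{eq:main1}. By \cite[Lemma 5.4]{Tu}, every $Z\in\R^{n\times r}$ satisfies
\[
\dist(Z,Z_\star)^2\le\frac{\|ZZ^\top-Z_\star Z_\star^\top\|_F^2}{2(\sqrt2-1)\,\sigma_r(Z_\star)^2}.
\]
Here $\sigma_r(Z_\star)^2=2/\kappa$ and $\lambda_T\le(n\kappa)^{-2}$. Hence $\dist(Z^T,Z_\star)\lesssim\sqrt r\,n^{-2}\kappa^{-3/2}$. Since $p\ge r/n$ and $n$ is large, this distance is at most $cp\sigma_r\le\sqrt{\sigma_r}$. Repeated use of Lemma \ref{lem:local} gives \eqref{eq:main2}.
\end{proof}

\section{Proof of Lemma \ref{lem:transfer}}\label{sec:transfer}

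We bound the probability of success from below by the integral of a Jacobian over the good overlaps. To show that this integral is nearly one, we introduce an auxiliary model that has almost the same Jacobian. In the auxiliary model the overlap is only rotated, so it always stays admissible.

\subsection{Key Lemmas}

Each of the two models consists of a probability space with measure $\pi$, a map $\cC(N,g)$, an orthogonal matrix $\Theta(N)$, and an overlap map $A(x)$. The points $g$ and $x$ will be related by $g=\Theta(N)x$.

\emph{The Gaussian model.} Let $\pi$ be the standard Gaussian measure on $\R^{n\times r}$, and set
\[
\cC_t(N,g)=\cN(W_t(N,\alpha g)),\qquad \Theta=\sgn\big(EQ^\top+(I-EE^\top)P_\perp\big),\qquad A(x)=Q^\top x .
\]
Then $\Theta Q=E$. We call $x$ admissible if $\|x\|\le n$ and $A(x)$ is admissible.

\emph{The orthogonal model.} Fix an admissible $A_0$, and let $\pi$ be Haar measure on $\mathsf O(r)$. Define
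\[
E_t=E(N_0,\dots,N_{t-1},0,\dots,0),\qquad O_0=I,\qquad O_{t+1}=\sgn(E_{t+1}^\top E_t)O_t,\qquad \widehat E_t=E_tO_t,
\]
and set
\[
\cC_t(N,g)=\cN\big(W_t(N,\alpha\widehat E_tgA_0)\big),\qquad \Theta=O_T^\top,\qquad A(x)=xA_0 .
\]
Here every $x$ is called admissible.

In both models $\cC$ is \emph{causal}: $\cC_t$ depends only on $g$ and on the $N_s$ with $s<t$. Also $\Theta(0)=I$. Below, $C^1$ norms refer to the real ball $\|N\|_*\le1/2$. By Cauchy's estimates, $B_t$, $V_t$ and $E_t$ have $C^1$ norm at most $\poly$. The arguments of $\sgn$ are close to $I$, and $O_t$ is a product of at most $T$ orthogonal factors. So $O_t$ and $\Theta$ obey the same bound.

\begin{lemma}\label{lem:close}
In either model, let $x_0$ be admissible and $\|x-x_0\|\le\sqrt\alpha$. Then
\[
N\longmapsto\cC(N,\Theta(N)x)-\cF(N,A(x_0))
\]
has $C^1$ norm at most $\sqrt\alpha\,\poly$. The same holds for the difference of the two arguments of $\cN$, for each $t\le T$.
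\end{lemma}

\begin{proof}
Fix $t$, and let $Z$ be the second argument of $W_t$ in $\cC_t(N,\Theta(N)x)$. We claim that
\begin{equation}\label{eq:split}
\Phi_sZ=\alpha V_sD^sA(x)+\alpha R_s\qquad(s\le t),
\end{equation}
where $R_s$ has $C^1$ norm at most $\poly$. In the Gaussian model this is \eqref{eq:factor}.

In the orthogonal model, $S_j=\widehat E_{j+1}^\top\widehat E_j$ is symmetric and positive definite. Therefore
\[
\widehat E_{j+1}-\widehat E_j=\big[(I-E_jE_j^\top)\widehat E_{j+1}-(I-E_{j+1}E_{j+1}^\top)\widehat E_j\big](I+S_j)^{-1}.
\]
For $s\le j$, the matrix $\Phi_s$ is unchanged when $N_j,N_{j+1},\dots$ are set to zero. Applying \eqref{eq:factor} to that truncated input shows that $\Phi_s(I-E_jE_j^\top)$ has $C^1$ norm at most $\poly$. Summing over $t\le j<T$ gives the same bound for $\Phi_s(\widehat E_T-\widehat E_t)$. Since $\Phi_s\widehat E_T=V_sD^sO_T+B_sP_\perp\widehat E_T$, the claim follows.

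Write $A=A(x_0)$ and $A(x)=AU$, so that $\|U-I\|\le\sqrt\alpha\,\poly$. By \eqref{eq:W} and \eqref{eq:split},
\[
W_t(N,Z)=\mathsf Y_t\Big(\mathsf S+\eta\sum_{s<t}\mathsf Y_s^\top\mathsf Y_s\Big)^{-1}\mathsf Y_t^\top,\qquad \mathsf Y_s=\alpha V_sD^sA+\mathsf R_s,
\]
with $\mathsf R_s=\alpha R_sU^{-1}$ and $\mathsf S=(UU^\top)^{-1}$. For $\mathsf R=0$ and $\mathsf S=I$, this expression equals $W_t^\circ(N,A)$.

Let $\mathsf K=I+\eta\alpha^2\sum_{s<t}A^\top D^{2s}A$. Multiply each $\mathsf Y_s$ on the right, and $\mathsf S$ on both sides, by $\mathsf K^{-1/2}$. This leaves the expression unchanged. We have $\|\mathsf K^{-1/2}\|\le1$ and $\|\alpha D^sA\mathsf K^{-1/2}\|\le2\eta^{-1/2}$ for $s\le t$, and the matrix being inverted is now within $1/2$ of $I$. So the expression has first and second derivatives at most $\poly$ in the variables $(V,\mathsf R,\mathsf S)$, along the segment from $(V,0,I)$ to $(V,\mathsf R,\mathsf S)$.

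This proves the second assertion. The first follows, because the first two derivatives of $\cN$ are at most $\poly$ on positive semidefinite matrices of bounded norm.
\end{proof}

For a given $\Omega$, let $\cG$ be the closed set of admissible $x$ such that $\Omega$ is good for $A(x)$. Let $\cU$ be its open $\sqrt\alpha$-neighborhood. Write $\cT_{u,x}(N)=\zeta_u\cC(N,\Theta(N)x)$.

\begin{lemma}\label{lem:change}
In either model there is a continuous family of fixed points $N(u,x)$ of $\cT_{u,x}$, for $u\in[0,T]$ and $x\in\cU$, with $N(0,x)=0$ and $\|N(u,x)\|_*\le1/4$. No other fixed point lies within $\alpha^{1/3}$ of $N(u,x)$. The map $\Psi_u(x)=\Theta(N(u,x))x$ satisfies, for Borel sets $S\subset\cU$,
\begin{equation}\label{eq:change}
\pi(\Psi_u(S))=\int_S\cJ_u\,d\pi,\qquad \cJ_u(x)=\big|\det\big(I-\cT_{u,x}'(N(u,x))\big)\big|^{-1}.
\end{equation}
If $x_0\in\cG$, $\|x-x_0\|<\sqrt\alpha$ and $y=y(u,A(x_0),\Omega)$, then
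\begin{equation}\label{eq:Jclose}
\Big|\,\cJ_u(x)\,\big|\det\big(I-\zeta_u\cF'(y,A(x_0))\big)\big|-1\Big|\le\alpha^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Take $x_0$ and $y$ as in the last statement, and let $\cR$ be the inverse in \eqref{eq:good1}. By Lemma \ref{lem:reduced} and Cauchy's estimates, $\cF''$ is at most $\poly$ on $\|N\|_*\le1/2$. Lemma \ref{lem:close} then shows that
\[
N\longmapsto N-\cR\big(N-\cT_{u,x}(N)\big)
\]
is a $\frac12$-contraction on the ball of radius $\alpha^{1/4}$ about $y$. It moves $y$ by at most $\sqrt\alpha\,\poly$. So $\cT_{u,x}$ has exactly one fixed point in this ball, and that point is within $\sqrt\alpha\,\poly\le\alpha^{1/3}$ of $y$.

The fixed point is continuous in $(u,x)$, smooth in $x$, and zero at $u=0$. Two choices of $x_0$ give two continuous paths of isolated fixed points that agree at $u=0$, so they agree for all $u$. At the fixed point, $\cR(I-\cT_{u,x}')$ is within $\sqrt\alpha\,\poly$ of the identity, on a space of dimension $Tn^2\le\poly$. This gives \eqref{eq:Jclose}.

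If $g=\Psi_u(x)$, then $N=N(u,x)$ solves $N=\zeta_u\cC(N,g)$. By causality $g$ determines $N$, and hence $x=\Theta(N)^\top g$. Thus $\Psi_u$ is injective.

To find its Jacobian, put $a=\partial_N(\Theta(N)x)$ and $b=\zeta_u\partial_g\cC$. Then $\cT'=\zeta_u\partial_N\cC+ba$, and implicit differentiation gives
\[
d\Psi_u=\big(I+a(I-\cT')^{-1}b\big)\Theta .
\]
Left multiplication by $\Theta$ is an isometry of tangent spaces. By Sylvester's determinant identity,
\[
\det\big(I+a(I-\cT')^{-1}b\big)=\frac{\det(I-\zeta_u\partial_N\cC)}{\det(I-\cT')}=\frac1{\det(I-\cT')},
\]
because $\partial_N\cC$ is strictly block triangular. The density of $\pi$ takes the same value at $x$ and at $\Theta x$. This proves \eqref{eq:change}.
\end{proof}

\subsection{Analysis of the orthogonal model}

We show that
\begin{equation}\label{eq:mass}
\E_\Omega\,\pi(\Psi_T(\cG))\ge1-n^{-5}.
\end{equation}

\emph{The set $\cU\setminus\cG$ has a small image.} Suppose $\|x-x_0\|<\sqrt\alpha$. By Lemma \ref{lem:good}, some mask is good for both $A(x)$ and $A(x_0)$. Apply \eqref{eq:good2} and \eqref{eq:Jclose} to that mask at the point $x$, once with center $x$ and once with center $x_0$. This gives the deterministic bound $|\bar h(u,A(x))-\bar h(u,A(x_0))|\lesssim\gamma$. Consequently, for every mask and every $x\in\cU$,
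\[
e^{-C\gamma}\le\cJ_u(x)\,e^{-\bar h(u,A(x))}\le e^{C\gamma},
\]
where $C$ does not depend on $C_1$.

By \eqref{eq:change}, $\int_\cG\cJ_u\,d\pi\le1$. Each $x$ lies in $\cG$ with probability at least $1-e^{-K}\ge1/2$. Taking expectations therefore gives $\int e^{\bar h(u,A(x))}d\pi\le2e^{C\gamma}$. Hence, for each $u$,
\begin{equation}\label{eq:shell}
\E_\Omega\,\pi(\Psi_u(\cU\setminus\cG))\le e^{C\gamma}\int\mathbb P(x\notin\cG)\,e^{\bar h(u,A(x))}d\pi\le2e^{2C\gamma-K}.
\end{equation}

\emph{A small step in $u$ does not leave $\cU$.} Let $t\le u\le v\le t+1$, with $t$ an integer and $v-u\le\alpha$. We claim that
\begin{equation}\label{eq:step}
\Psi_u(\cG)\subset\Psi_v(\cU).
\end{equation}
Let $x\in\cG$, $g=\Psi_u(x)$ and $N=N(u,x)$. For $w\in[u,v]$ put $N^w=\zeta_w\cC(N,g)$. This sequence differs from $N$ only in component $t$, and by at most $\alpha\,\poly$. By causality, $N^w=\zeta_w\cC(N^w,g)$.

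The point $x^w=\Theta(N^w)^\top g$ is within $\alpha\,\poly<\sqrt\alpha$ of $x$, so it lies in $\cU$. Both $N^w$ and $N(w,x^w)$ are fixed points of $\cT_{w,x^w}$. They are continuous in $w$ and agree at $w=u$. By the isolation in Lemma \ref{lem:change}, they agree at $w=v$. Thus $g=\Psi_v(x^v)$, which proves \eqref{eq:step}.

Now go from $u=0$ to $u=T$ in at most $2T/\alpha$ such steps. Since $\Psi_0$ is the identity, \eqref{eq:shell} and \eqref{eq:step} give
\[
\E_\Omega\,\pi(\Psi_T(\cG))\ge1-e^{-K}-(4T/\alpha)\,e^{2C\gamma-K}.
\]
This implies \eqref{eq:mass} when $C_1$ is large.

\subsection{Analysis of the Gaussian model}

If $\Omega$ is good for $A$, let $\cJ(\Omega,A)=|\det(I-\cF'(y,A))|^{-1}$ with $y=y(T,A,\Omega)$. Otherwise let $\cJ(\Omega,A)=0$. This quantity does not depend on the model. By \eqref{eq:change}, \eqref{eq:Jclose} and \eqref{eq:mass},
\[
\E_\Omega\int_{\mathsf O(r)}\cJ(\Omega,OA_0)\,dO\ge1-2n^{-5}\qquad\text{for every admissible }A_0 .
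\]

In the Gaussian model, the map $x\mapsto(QOQ^\top+P_\perp)x$ preserves $\pi$ and admissibility, and it sends $A(x)$ to $OA(x)$. Averaging over $O$, and using \eqref{eq:change} and \eqref{eq:Jclose} again, we obtain
\[
\mathbb P\big(G\in\Psi_T(\cG)\big)\ge(1-3n^{-5})\,\mathbb P(G\text{ is admissible}).
\]
Each row of $Q^\top G$ lies at a distance from the span of the other rows that is distributed as $|N(0,1)|$. Hence $\mathbb P(\sigma_r(Q^\top G)<n^{-6})\le r^{3/2}n^{-6}$. Also $\mathbb P(\|G\|>n)\le n^{-5}$. So $G\in\Psi_T(\cG)$ with probability at least $1-n^{-4}$.

On this event $G=\Theta(N)x$, where $x\in\cG$, $\|N\|_*\le1/4$ and $N=\cC(N,G)$. By \eqref{eq:equiv}, $Z^t(Z^t)^\top=W_t(N,\alpha G)$. By Lemma \ref{lem:close}, this matrix is within $\sqrt\alpha\,\poly\le\lambda_T$ of $W^\circ_t(N,A(x))$. Lemma \ref{lem:reduced} completes the proof. \qed

\section{Discussion}

Ill-conditioning slows gradient descent on \eqref{eq:f}, but by Theorem \ref{thm:main} it has little effect on the number of entries that are needed. The power of $\kappa$ in \eqref{eq:old} is therefore not intrinsic to the iteration.

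Two gaps remain between \eqref{eq:hyp} and the optimal rate $\mu r\log n/\nm$. The first is the power of the logarithm, which we have not optimized. The second is the term $\sqrt{\mu r^4/\nm}$. It enters only through the fluctuation bound \eqref{eq:good2}, and we have no evidence that the algorithm needs it. It would also be interesting to allow noisy observations, and to drop the balancing term, on which the solvable form \eqref{eq:grad} depends.

\appendix

\section{Proof of Lemma \ref{lem:factor}}\label{app:factor}

Let $\mathsf P_1,\dots,\mathsf P_r$ be the projectors onto the columns of $Q$, and let $\mathsf P_{r+1}=P_\perp$. Then $F=\sum_lf_l\mathsf P_l$ with $f_1\ge\dots\ge f_{r+1}=1$. Define
\[
\mathsf L(S)=\sum_{l\ge l'}\mathsf P_lS\mathsf P_{l'},\qquad \mathsf U(S)=S-\mathsf L(S).
\]

\emph{Triangular parts.} We claim that for $j\ge0$ the maps $S\mapsto F^j\mathsf L(S)F^{-j}$ and $S\mapsto F^{-j}\mathsf U(S)F^j$ multiply weights by $O(\log(2r))=O(L)$.

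Repeated bisection splits $\{l>l'\}$ into $O(\log(2r))$ families of rectangles $\mathcal I\times\mathcal I'$. In each rectangle $\mathcal I$ lies after $\mathcal I'$, and the rectangles of one family share no row or column. For each rectangle, choose $f_*$ with $f_l\le f_*\le f_{l'}$ on it, and set
\[
a_{\mathcal I}=\sum_{l\in\mathcal I}(f_l/f_*)^j\mathsf P_l,\qquad b_{\mathcal I}=\sum_{l'\in\mathcal I'}(f_*/f_{l'})^j\mathsf P_{l'} .
\]
One family contributes the average of $(\sum\epsilon_{\mathcal I}a_{\mathcal I})S(\sum\epsilon_{\mathcal I}b_{\mathcal I})$ over all signs $\epsilon_{\mathcal I}$. Both outer factors have norm at most one. The diagonal blocks are handled by the same averaging, and $\mathsf U$ by transposition. This proves the claim. Note that for $\mathsf U$ the left factors are cores.

\emph{Construction of $B_t$.} Consider the linear system
\[
B_t=J^t+\eta\sum_{s<t}(JF)^{t-1-s}\,\mathsf L(N_sB_s)F^{s-t}-\eta\sum_{t\le s<T}F^{t-1-s}\,\mathsf U(N_sB_s)F^{s-t}.
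\]
Since $\sum_s\eta\lambda_s\lesssim L^2$, both kinds of radii satisfy $\sum_s\eta\rho_s\lesssim\theta L^2$. Iterating the system therefore gives a solution $B_t=J^t+\cO(\theta L^3)$.

Using $J\mathsf U(S)=\mathsf U(S)$, we find $B_{t+1}F=(JF+\eta N_t)B_t$. Thus $\Phi_t=B_tF^tB_0^{-1}$. Moreover $P_\perp B_0=P_\perp$ and $F^t=QD^tQ^\top+P_\perp$, so
\[
\Phi_t=B_tQD^tQ^\top B_0^{-1}+B_tP_\perp .
\]

\emph{Normalization.} Let $S=Q^\top B_0^{-1}B_0^{-\top}Q=I+\cO(\theta L^3)$. We seek a lower triangular $\mathsf T$ with $\mathsf T\mathsf T^\top=S$. This holds if $\mathsf T-I$ is the lower triangular part, with the diagonal halved, of
\[
S-I-(\mathsf T-I)(\mathsf T-I)^\top .
\]
Since $\theta L^5$ is small, iteration gives a solution $\mathsf T=I+\cO(\theta L^4)$. The same equation and the claim give $D^t\mathsf TD^{-t}=I+\cO(\theta L^4)$. Now set
\[
E^\top=\mathsf T^{-1}Q^\top B_0^{-1},\qquad V_t=B_tQD^t\mathsf TD^{-t}.
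\]
The weight bounds and \eqref{eq:factor} follow.

All variables in $\mathsf T$ are enclosed. In the iteration for $B_t$, an index $s\ge t$ can be reached only by using the sum with $\mathsf U$, which places a core on its left. In $V_t$, the factor $Q$ supplies a core on its right. \qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

We use \cite[Theorem 4.1]{CR}. If $p\ge C\mu r\log n/\nm$, then with probability at least $1-n^{-4}$, every matrix of the form $S=S_1\widetilde V^\top+\widetilde US_2^\top$ satisfies
\[
\big|p^{-1}\|\cP_\Omega S\|_F^2-\|S\|_F^2\big|\le0.1\|S\|_F^2 .
\]
Let $\cH=\nabla^2f(Z_\star)$. For $R\in\R^{n\times r}$ put $\Delta_1=RZ_\star^\top+Z_\star R^\top$. By \eqref{eq:grad},
\[
\langle R,\cH R\rangle=\langle R,M_-R\rangle+\tfrac14\|\Delta_1\|_F^2+\tfrac12\langle\Xi\circ\Delta_1,\Delta_1\rangle .
\]
On the event above, the last term has absolute value at most $0.05\|\Delta_1\|_F^2$. Since $\|\Delta_1\|_F^2\le8\|R\|_F^2$, we get $0\preceq\cH\preceq4I$.

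The gradient step commutes with rotations of $Z$ on the right. So we may assume that $R=Z-Z_\star$ attains the distance, and then $Z_\star^\top R$ is symmetric. In this case $\|\Delta_1\|_F^2\ge2\|RZ_\star^\top\|_F^2\ge4\sigma_r\|R\|_F^2$, so $\langle R,\cH R\rangle\ge0.8\sigma_r\|R\|_F^2$. For $\eta\le1/8$,
\[
\|R-\eta\cH R\|_F^2\le\|R\|_F^2-\eta(2-4\eta)\langle R,\cH R\rangle\le(1-1.2\eta\sigma_r)\|R\|_F^2 .
\]
Finally, \eqref{eq:grad} gives $\|\nabla f(Z)-\cH R\|_F\lesssim p^{-1}\|R\|_F^2$. This is at most $0.1\sigma_r\|R\|_F$ when $c$ is small. \qed

\section{Proof of Lemma \ref{lem:reduced}}\label{app:reduced}

\subsection{Useful estimates}

We use repeatedly that $e^{\eta\sigma/2}\le(1+2\eta\sigma)^{1/2}\le e^{\eta\sigma}$ for $0\le\sigma\le1$. Put $k_j=\max_l\sigma_le^{-\eta\sigma_lj/4}$. Then $k_j\lesssim e^{-\eta\sigma_rj/8}/(1+\eta j)\le\lambda_j$. We claim that
\begin{equation}\label{eq:conv}
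\sum_{s<t}\eta k_{t-s}\lambda_s\lesssim L\lambda_t,\qquad
\sum_{s<t}\eta e^{-\eta\sigma_l(t-s)/2}\lambda_s^2\lesssim\frac{\lambda_t^2}{\sigma_l}\quad\text{if }\sigma_l\ge6\lambda_t .
\end{equation}
With $j=t-s$ we have
\[
\lambda_s/\lambda_t=e^{\eta\sigma_rj/L}\Big(1+\frac{\eta j}{L+\eta s}\Big).
\]
So the first sum is $\lesssim\lambda_t\sum_s\big(\frac\eta{1+\eta j}+\frac\eta{L+\eta s}\big)\lesssim L\lambda_t$.

In the second sum, a term is at most $4\eta\lambda_t^2e^{-\eta\sigma_lj/4}$ if $s\ge t/2$ or $\eta t\le L$. These terms contribute $O(\lambda_t^2/\sigma_l)$. Now suppose $\eta t>L$. Then $\eta\sigma_lt\ge L$, since otherwise $\lambda_t\ge L/(2e\eta t)>\sigma_l/6$. So the terms with $s<t/2$ total at most $\lambda_t^2(1+\eta T)^3e^{-L/8}\le\lambda_t^2$. This proves \eqref{eq:conv}.

\subsection{Proof}

Put $S=\alpha^2AA^\top$, so that $e^{-L}I\preceq S\preceq2\Sigma$. By \eqref{eq:W} and \eqref{eq:factor},
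\[
W_t^\circ=V_tP_t^{-1}V_t^\top,\qquad P_t=D^{-t}S^{-1}D^{-t}+\eta\sum_{s<t}D^{s-t}V_s^\top V_sD^{s-t}.
\]

\emph{Zero input.} Let $\bar W_t$ and $\bar P_t$ be the values at $N=0$. Then $\bar W_t=Q\bar P_t^{-1}Q^\top$ and
\[
\bar P_t=D^{-t}S^{-1}D^{-t}+(2\Sigma)^{-1}(I-D^{-2t}),\qquad
(2\Sigma)^{-1}\preceq\bar P_t\preceq(2\Sigma)^{-1}+e^LD^{-2t}.
\]
It follows that
\begin{equation}\label{eq:ref}
\|\bar W_t-2M_+\|\le\max_l\min\{2\sigma_l,\,4\sigma_l^2e^{L-\eta\sigma_lt}\}\lesssim\lambda_t .
\end{equation}
For the last step, use the first entry of the minimum if $\eta\sigma_lt\le2L$. Otherwise the second entry is at most $4k_t$.

Let $\Gamma_t=W_t^\circ-\bar W_t$. We prove by induction on $t$ that $\Gamma_t$ has a thin series of weight at most $\lambda_t$. Put $\tau=C_2\lambda_t$, with $C_2\ge6$ to be chosen. Let $\Pi$ be the spectral projector of $M_++M_-$ onto $[0,\tau]$. The implied constants below do not depend on $C_2$, nor on $c_1$ once it is small.

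\emph{The block $\Pi\Gamma_t\Pi$.} For $1\le j\le t$ we have $\bar P_t\succeq\eta jD^{-2j}$, so $\eta\|\bar P_t^{-1/2}D^{-j}\|^2\le1/j$. Summing over $j$ gives
\[
\bar P_t^{-1/2}(P_t-\bar P_t)\bar P_t^{-1/2}=\cO(\theta L^5).
\]
A Neumann series and the bound $\bar P_t^{-1}\preceq2\Sigma$ then yield
\begin{equation}\label{eq:Pinv}
P_t^{-1}=\bar P_t^{-1}+\Sigma^{1/2}\,\cO(\theta L^5)\,\Sigma^{1/2}.
\end{equation}
Next we show that
\begin{equation}\label{eq:Vweak}
\Pi(V_t-Q)\Sigma^{1/2}=\cO(\theta L^4\sqrt\tau).
\end{equation}
For the block of columns with $\sigma_l\le4\tau$, this follows from Lemma \ref{lem:factor}. For the other columns we iterate the identity $V_{t+1}D=(JF+\eta N_t)V_t$ to get
\[
V_t-Q=(JF)^t(V_0-Q)D^{-t}+\eta\sum_{s<t}(JF)^{t-1-s}N_sV_sD^{s-t}.
\]
We have $\|\Pi(JF)^j\|\le e^{\eta\tau j}$, and $e^{\eta\tau j}\sigma_l^{1/2}e^{-\eta\sigma_lj/2}\le k_j/\sqrt\tau$ when $\sigma_l>4\tau$. By \eqref{eq:conv}, this block of columns has weight $\lesssim(\theta L^4k_t+\theta L\lambda_t)/\sqrt\tau$. This proves \eqref{eq:Vweak}.

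Since $\|\Pi Q\Sigma^{1/2}\|\le\sqrt\tau$, equations \eqref{eq:Pinv} and \eqref{eq:Vweak} give $\Pi\Gamma_t\Pi=\cO(\theta L^5\tau)$, with thin monomials.

\emph{The other blocks.} Let $s<t$ and $\Delta_s=W_s^\circ-2M_+$. By induction and \eqref{eq:ref}, $\Delta_s=\cO(\lambda_s)$. Hence
\[
W_s^\circ(I+\eta W_s^\circ)^{-1}=\eta^{-1}\big(I-(F^2+\eta\Delta_s)^{-1}\big)=2M_+F^{-2}+F^{-2}\Delta_sF^{-2}+\cO(\eta\lambda_s^2).
\]
Insert this in \eqref{eq:ric} and subtract the same identity at $N=0$. With $H=JF^{-1}$ we obtain
\[
\Gamma_{s+1}=H\Gamma_sH+2\eta\big(N_sM_+H+HM_+N_s^\top\big)+\cO(\eta\lambda_s^2),\qquad \Gamma_0=\cO(\alpha^2n^2),
\]
where all monomials are thin. Unroll this recursion and use
\[
\Gamma_t-\Pi\Gamma_t\Pi=(I-\Pi)\Gamma_t+\Pi\Gamma_t(I-\Pi).
\]
If $\Pi=I$ there is nothing to bound. Otherwise let $\sigma_l$ be the least singular value above $\tau$. Then $\|H\|\le1$, $\|M_+H^j\|\le k_j$ and $\|(I-\Pi)H^j\|\le e^{-\eta\sigma_lj/2}$. By \eqref{eq:conv},
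\[
\Gamma_t-\Pi\Gamma_t\Pi=\cO\big(\alpha^2n^2+\theta L\lambda_t+\lambda_t^2/\tau\big).
\]

Altogether, $\Gamma_t$ has weight $\lesssim(C_2c_1+1/C_2)\lambda_t+\alpha^2n^2$. This is at most $\lambda_t$ if $C_2$ is large and then $c_1$ is small, which closes the induction.

Variables with index $s\ge t$ entered only through the series $V_0,\dots,V_t$. They are therefore enclosed, and every bound above also holds for the $s$-raised radii. \qed

\section{Proof of Lemma \ref{lem:good}}\label{app:good}

\subsection{Moments of nested masks}

We define \emph{words} recursively. A word is a product, possibly empty, of cores and of matrices $\Xi\circ w$, where $w$ is a thin word. A word is thin if one of the factors of this product is a core. The \emph{degree} of a word is its total number of symbols $\Xi$. Transposes of words are words. We write $\|\cdot\|_{2q}$ for the $L^{2q}$ norm of the spectral norm.

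\begin{lemma}\label{lem:words}
Let $1\le j\le K$ and $q=\lceil K/j\rceil$. Let $w$ be a word of degree $d\le j$.
\begin{enumerate}
\item[(a)] We have $\|w\|_{2q}\le n^{1/(2q)}\varepsilon^d$.
\item[(b)] If one core of $w$ is replaced by a matrix unit $e_ae_b^\top$, the same bound holds with an extra factor $\nu^{-2}$.
\item[(c)] Let $w[\Lambda]$ be obtained by replacing one core of $w$ by $\bar Q\Lambda\bar Q^\top$ or by its transpose. Let $\omega$ be the trace of the linear map $\Lambda\mapsto\bar Q^\top w[\Lambda]\bar Q$. Then $\|\omega-\E\omega\|_{2q}\le(2r)^{3/2}\nu\,\varepsilon^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Diagrams.} Expand an entry of a nonempty word as a sum over indices in $[n]$, with one vertex for each index. A core gives a \emph{solid edge} with value $q_i^\top\Lambda q_{i'}$. A symbol $\Xi$ gives a \emph{chord} with value $\Xi_{ii'}$.

The solid edges form a path through all the vertices. The chords form a forest, and for a thin word the two ends of the path lie in different trees. Indeed, a product glues disjoint forests at one vertex, and $\Xi\circ w$ adds a chord between two different trees.

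Thus $\tr(ww^\top)^q$ is a diagram with one solid cycle, whose chord graph has at most one independent cycle. For (c), write
\[
\omega=\sum_{a,b\le2r}e_a^\top\bar Q^\top w[e_ae_b^\top]\bar Qe_b .
\]
Summing over $a$ and $b$ joins the ends of the marked edge to the ends of the path. So $\omega$ is a diagram with at most two solid cycles, whose chords form a forest.

\emph{Cumulants.} Consider a diagram made of solid cycles, with $v$ vertices and $c\le2qj\le4K$ chords. Expand the expectation of the product of the chords into cumulants. This gives a sum over partitions of the chords into blocks of size at least two.

The cumulant of a block of size $m$ vanishes unless all its chords carry the same entry of the mask. In that case its absolute value is at most $2^{m+1}m!\,p^{1-m}$. This follows from Cauchy's estimate, since $|\log(1+p(e^z-1))|\le2p$ for $|z|\le1/2$.

For each chord, choose which end is the row index. There are $2^c$ choices. Given the partition and these choices, the vertices are identified into $v'$ classes. The index of each class then ranges freely over a subset of $[n]$. Let $b$ be the number of blocks. Let $k_{\rm s}$ and $k_{\rm c}$ be the numbers of components of the solid graph and of the chord graph after identification. Then $v'\le b+k_{\rm c}$.

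\emph{The sum over indices.} We claim that the sum of the products of the solid edges has absolute value at most
\begin{equation}\label{eq:graph}
(2r)^{k_{\rm s}}\nu^{2(v-v')}.
\end{equation}
The sum factors over the solid components. All degrees are even, so each component has an Euler circuit. Along the circuit, the summand is the trace of a product of $2r\times2r$ contractions and matrices $q_iq_i^\top$. A class of size $m$ is visited $m$ times. If $m=1$, summing over its index gives a contraction.

If $m\ge2$, attach to the class an auxiliary tensor factor with orthonormal basis $e_0,\dots,e_n$. Replace its first, intermediate and last visits by
\[
\sum_iq_iq_i^\top\otimes e_0e_i^\top,\qquad \sum_iq_iq_i^\top\otimes e_ie_i^\top,\qquad \sum_iq_iq_i^\top\otimes e_ie_0^\top,
\]
respectively. These operators have norms at most $\nu$, $\nu^2$ and $\nu$. Compressing the whole product to the vectors $e_0$ recovers the sum over indices. So each class contributes $\nu^{2(m-1)}$ and each trace contributes $2r$. This proves \eqref{eq:graph}.

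\emph{The sum over partitions.} The sum of $\prod m!$ over all partitions into $b$ blocks equals $\frac{c!}{b!}\binom{c-1}{b-1}\le c^{c-b}\binom{c-1}{b-1}$. Also $v-v'\ge(c-b)+(v-c-k_{\rm c})$, and for $c>0$,
\[
\sum_{b\le c/2}2^{2c+b}\binom{c-1}{b-1}\Big(\frac{c\nu^2}p\Big)^{c-b}\le\Big(16\sqrt{c\nu^2/p}\Big)^c\le\varepsilon^c .
\]
So any family of partitions contributes at most
\begin{equation}\label{eq:master}
\varepsilon^c\,\max\,(2r)^{k_{\rm s}}\nu^{2(v-c-k_{\rm c})},
\end{equation}
where the maximum runs over that family and over the choices of row ends.

For (a) we have $c=2qd$, $k_{\rm s}=1$ and $k_{\rm c}\le v-c+1$. Since $2r/\nu^2\le n$, we get $\E\tr(ww^\top)^q\le n\varepsilon^{2qd}$.

For (b), exactly $4q$ of the vectors $q_i$ in the trace are replaced by scalars $\mathbf 1_{i=a}$ or $\mathbf 1_{i=b}$. Each replacement raises the norm bounds in the proof of \eqref{eq:graph} by a factor of at most $1/\nu$.

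For (c), expand $\E(\omega-\E\omega)^{2q}$ using $2q$ disjoint copies of the diagram. By inclusion--exclusion, only those partitions remain in which every copy shares a block with another copy. The copies then merge into at most $q$ groups. So identification lowers the number of components by at least $q$, in both the solid graph and the chord graph. Thus $k_{\rm s}\le3q$ and $k_{\rm c}\le v-c-q$, and \eqref{eq:master} is at most $\varepsilon^{2qd}(2r)^{3q}\nu^{2q}$.
\end{proof}

\subsection{Proof}

Fix $A$ and drop it from the notation. Let $\Delta_t=W_t^\circ-2M_+$. By Lemma \ref{lem:reduced} and the binomial series,
\[
(I+\eta W_t^\circ)^{1/2}=F+\tfrac\eta2\Delta_t+\cO(\eta^2\lambda_t).
\]
Since $J-I$ and $F-I$ are $\cO(\eta)$, it follows that
\[
\cF_t=\cO(\eta\lambda_t)-(\Xi\circ\Delta_t)\cdot\cO(1).
\]
Extend the notion of weight by counting each $\Xi$ as $\varepsilon$. Then $\cF_t$ has weight at most $C(\varepsilon+\eta)\lambda_t\le10^{-3}\theta\lambda_t$. This holds for the standard radii and for the $s$-raised radii with $s\ge t$.

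Each term of $\cF_t$ contains at most one $\Xi$, and $\|\Xi\circ S\|\le p^{-1}\sqrt n\,\|S\|$ for all $S$. So for every mask, $\cF$ is holomorphic and bounded by $\poly$ on the complex ball $\|N\|_*<1$.

\emph{Formal series.} Define formal power series in a variable $z$ by
\begin{gather*}
\sum_{j\ge1}z^jy_j=z\zeta_u\cF\Big(\sum_jz^jy_j\Big),\qquad \cL=z\zeta_u\cF'\Big(\sum_jz^jy_j\Big),\\
(I-\cL)^{-1}=\sum_{j\ge0}z^j\cR_j,\qquad -\log\det(I-\cL)=\sum_{m\ge1}\frac{\tr\cL^m}m=\sum_{j\ge1}z^jh_j .
\end{gather*}
Since $\Delta_t$ is thin, each component of $y_j$ is a linear combination of words of degree at most $j$. The same is true of each block of $\cR_j$, with one factor reserved for the argument. The parameter $u$ only multiplies coefficients by numbers in $[0,1]$. We bound those numbers by one, so all estimates below are uniform in $u$.

Give $z$ the weight $R=250$. By iterating its defining equation, component $t$ of $\sum z^jy_j$ has weight at most $\theta\lambda_t/4$. Let $\mathsf m_{ts}$ be the weight of the $(t,s)$ block of $\cL$ on an argument of weight $\theta\lambda_s$, divided by $\theta\lambda_t$. Since $m4^{1-m}\le1$ for integers $m\ge1$, the derivative of a series at a quarter of the radii weighs no more than the series at the full radii. The standard and the raised radii therefore give
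\begin{equation}\label{eq:m}
\sum_s\mathsf m_{ts}\le\frac14,\qquad \mathsf m_{ts}\le\frac{\eta\lambda_s}{L^2}\quad(s\ge t).
\end{equation}
In particular, the blocks of $\cR_j$, normalized in the same way, have weight at most $2R^{-j}$.

The trace $\tr\cL^m$ is a sum over cycles of time indices. Every cycle uses a block $(t,s)$ with $s\ge t$. This has two consequences.

First, in such a block the argument is enclosed by two cores. Each term of the composite map thus factors through the space of matrices $\bar Q\Lambda\bar Q^\top$. By cyclicity, its trace has the form treated in Lemma \ref{lem:words}(c).

Second, \eqref{eq:m} gives
\[
\tr\mathsf m^m\le m\sum_s\sum_{t\le s}\mathsf m_{ts}(\mathsf m^{m-1})_{st}\le m4^{1-m}\sum_s\frac{\eta\lambda_s}{L^2}\lesssim m4^{-m}.
\]
Hence $h_j=\sum_\omega c_\omega\omega$, where each trace $\omega$ has degree at most $j$ and $\sum_\omega|c_\omega|\varepsilon^{\deg\omega}\lesssim R^{-j}$.

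\emph{Probability bounds.} Apply Minkowski's inequality, Lemma \ref{lem:words}, and Markov's inequality with exponent $2\lceil K/j\rceil$. We do this for each component of $y_j$, for each block of $\cR_j$ evaluated at each matrix unit, and for $h_j$. Each application fails with probability at most $ne^{-2K}$, and there are at most $\poly$ of them. So with probability at least $1-e^{-K}$, for all $1\le j\le K$ and all $u$,
\begin{equation}\label{eq:coef}
\|y_j\|_*\le(e/R)^j,\qquad \|\cR_j\|\le\poly\cdot(e/R)^j,\qquad |h_j-\E h_j|\lesssim r^{3/2}\nu\,(e/R)^j .
\end{equation}

\emph{Truncation.} Put
\[
y(z)=\sum_{j\le K}z^jy_j,\qquad \cR(z)=\sum_{j\le K}z^j\cR_j,\qquad \cL(z)=z\zeta_u\cF'(y(z)).
\]
Define $y=y(1)$ and $\bar h=\sum_{j\le K}\E h_j$. Both are continuous in $(u,A)$, and $y=0$ at $u=0$.

Assume \eqref{eq:coef}. For $|z|\le4$ we have $\|y(z)\|_*\le1/8$. On that disc the functions
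\[
y(z)-z\zeta_u\cF(y(z))\qquad\text{and}\qquad(I-\cL(z))\cR(z)-I
\]
are holomorphic and bounded by $\poly$, and they vanish to order $K+1$ at zero. By the Schwarz lemma they are at most $2^{-K}\poly\le\alpha$ on $|z|\le2$. So $I-\cL(z)$ is invertible there, with inverse at most $\poly$. Taking $z=1$ gives \eqref{eq:good1}.

Finally, $h(z)=-\log\det(I-\cL(z))$ is holomorphic on $|z|\le2$. Its derivative $\tr[(I-\cL)^{-1}\partial_z\cL]$ is at most $\poly$, and its first $K$ Taylor coefficients are $h_1,\dots,h_K$. Therefore $|h(1)-\sum_{j\le K}h_j|\le2^{-K}\poly\le1$. Together with \eqref{eq:coef}, this gives $|h(1)-\bar h|\lesssim\gamma$, which is \eqref{eq:good2}. \qed

\end{document}
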